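# A Short Proof That Recursive Neural Networks Are Universal on Unordered Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bianchini, Gori, and Scarselli showed that recursive neural networks with shared weights approximate, in probability, every function on unordered labeled trees. Their argument combines an approximation theorem for positional trees, a sorting construction, and a density theorem for symmetric networks. This paper gives a self-contained proof that needs none of these. The relevant subtrees are numbered, and both the transition and the output network are obtained by solving a linear system. The proof applies to every sigmoidal activation, continuous or not, and matches the target exactly outside a set of arbitrarily small probability. A separate argument shows that, for the logistic activation, one fixed neuron suffices as the transition network.**

***Index Terms*—Approximation in probability, exact interpolation, recursive neural networks, unordered trees, weight sharing.**

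## I. Introduction

Molecules, logical terms, and many other objects are described by their parts and by the way those parts are attached. Recursive neural networks [1] process such data by applying one transition network at every node of a directed acyclic graph (DAG). When the order of the children is meaningless, the transition should ignore it. Bianchini, Gori, and Scarselli [2] achieved this by weight sharing. Their main result, [2, Theorem 3], states that the constrained model still approximates every function on unordered trees in probability.

The proof in [2] builds on Hammer's theory for positional trees [3]. It takes an injective encoding of such trees and makes it symmetric by sorting the states of the children. It then approximates the resulting transition by a network, using a symmetric form of the feedforward universal approximation theorem. A convergence argument controls the errors that travel up the tree.

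Order-independent transitions were studied further in [4], and the shortest related arguments now come from the theory of graph neural networks. Xu *et al.* [6], following [5], encode a multiset as a sum of powers of a base, and appeal to universal approximation to obtain networks. Morris *et al.* [7] combine base expansions with a triangular matrix to simulate color refinement exactly. They use threshold or rectified units and choose new weights for each layer. Amir *et al.* [8] show that scalar states suffice for analytic nonpolynomial activations, and Bravo *et al.* [9] simplify that result by keeping the states linearly independent over the rationals from layer to layer. Approximation in probability for graph neural networks is treated in [10].

Here we prove the theorem of [2] directly. We assign states in advance to all the subtrees that matter, whatever their height. The transition then only has to reproduce one finite table, which a perceptron can do exactly. No error arises, so none has to be controlled.

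The ingredients are known. The digit code is that of [5]–[7], and [7] is the closest earlier argument. Realizing a finite transition table is the idea behind neural implementations of tree automata [11], [12]. Exact interpolation by perceptrons is classical [13], [14], and we include its short proof. Our contribution is the observation that these facts alone give the whole theorem, for an arbitrary sigmoid and with the same weights at every node.

Sections II and III fix the notation and recall the model. Section IV states the results and compares the argument with earlier ones, and Section V concludes. The Appendix contains the complete proofs.

## II. Notation

As in [2], fix a finite label set $L\subset\mathbb{R}^m$ and a maximal outdegree $o\ge 1$. Let $\mathcal{T}$ be the set of finite rooted unordered trees with labels in $L$ and outdegree at most $o$, isomorphic trees being identified. The set $\mathcal{T}$ is countable.

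A *subtree* consists of a node and all its descendants. The *branches* of a tree are the subtrees rooted at the children of its root, counted with multiplicity. Two trees are equal exactly when they have the same root label and the same multiset of branches.

A function $\sigma:\mathbb{R}\to\mathbb{R}$ is *sigmoidal* if it has finite and distinct limits at $-\infty$ and $+\infty$. A *perceptron* with $q$ hidden units is a map

$$\mathbf{z}\mapsto \mathbf{V}\vec\sigma(\mathbf{E}\mathbf{z}+\mathbf{C})+\mathbf{D},$$

where $\mathbf{E}$ has $q$ rows and $\vec\sigma$ applies $\sigma$ to each component.

## III. Recursive Neural Networks With Shared Weights

A recursive network assigns a state in $\mathbb{R}^n$ to every node, from the leaves upward. A node with label $\mathbf{U}$ receives the state $f(\mathbf{X}_1,\ldots,\mathbf{X}_o,\mathbf{U})$. The $\mathbf{X}_k$ are the states of its children, padded to length $o$ with a fixed vector $\mathbf{X}_{null}$. We write $\tilde f(G)$ for the state at the root of $G$. The output is $h(G)=g(\tilde f(G))$, where $g$ is a perceptron with values in $\mathbb{R}^r$.

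In the shared-weight architecture $\mathcal{SN}$ of [2, eq. (5)], the transition is

$$f(\mathbf{X}_1,\ldots,\mathbf{X}_o,\mathbf{U})=\sum_{\pi}\left[\mathbf{V}\vec\sigma\left(\sum_{k=1}^{o}\mathbf{A}_{\pi(k)}\mathbf{X}_k+\mathbf{B}\mathbf{U}+\mathbf{C}\right)+\mathbf{D}\right]. \tag{1}$$

Here $\pi$ ranges over the permutations of $\{1,\ldots,o\}$, and the matrices $\mathbf{A}_k$ and $\mathbf{B}$ have $q$ rows. We denote the resulting function on trees by $h_{\mathcal{SN}}$.

## IV. Universality by Exact Interpolation

### A. A Transition That Adds the States of the Children

Take $\mathbf{A}_1=\cdots=\mathbf{A}_o$ in (1). The $o!$ terms then coincide, and the factor $o!$ can be absorbed into $\mathbf{V}$ and $\mathbf{D}$. Hence, for every perceptron $\varphi:\mathbb{R}^{n+m}\to\mathbb{R}^n$, the function

$$f(\mathbf{X}_1,\ldots,\mathbf{X}_o,\mathbf{U})=\varphi(\mathbf{X}_1+\cdots+\mathbf{X}_o,\ \mathbf{U}) \tag{2}$$

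is a transition of the form (1). We use only these transitions.

*Example 1:* Let $o=2$, $n=1$, and $\mathbf{X}_{null}=0$. Let $G_1$ be a leaf labeled $u$. Let $G_2$ and $G_3$ have root label $u'$, with branches $G_1,G_1$ and $G_1,G_2$, respectively. To give these three trees the states $3$, $9$, and $27$, it is enough that

$$\varphi(0,u)=3,\qquad \varphi(3+3,u')=9,\qquad \varphi(3+9,u')=27.$$

Conditions of this kind never conflict, because the ternary digits of the first argument count the branches.

### B. Theoretical Results

The only property of perceptrons that we need is the following classical one.

*Lemma 1:* Let $\sigma$ be sigmoidal. Given distinct points $\mathbf{z}_1,\ldots,\mathbf{z}_N\in\mathbb{R}^d$ and arbitrary $\mathbf{y}_1,\ldots,\mathbf{y}_N\in\mathbb{R}^{d'}$, some perceptron with $N$ hidden units maps each $\mathbf{z}_i$ to $\mathbf{y}_i$.

Applying it twice, once for the transition and once for the output, gives the main result.

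*Theorem 1:* Fix any sigmoidal $\sigma$, any state dimension $n\ge1$, and any $\mathbf{X}_{null}\in\mathbb{R}^n$. Let $T\subseteq\mathcal{T}$, let $t:T\to\mathbb{R}^r$, let $P$ be a probability measure on $T$, and let $\varepsilon>0$. Then there is a recursive network $\mathcal{SN}$ such that

$$P\big(h_{\mathcal{SN}}(G)\ne t(G)\big)\le\varepsilon .$$

In particular, $P(|h_{\mathcal{SN}}(G)-t(G)|\ge\varepsilon)\le\varepsilon$, which is the assertion of [2, Theorem 3].

The proof makes $h_{\mathcal{SN}}$ equal to $t$ on any prescribed finite set of trees. Three variants discussed in [2] follow at once.

1) Trees of bounded height are finite in number, so on them the error in the supremum norm can be made zero.
2) Finiteness of $L$ is used only to make $\mathcal{T}$ countable, so Theorem 1 also holds for rational labels.
3) A DAG with a supersource yields the same output as the tree obtained by unfolding it. Theorem 1 therefore covers all targets on such DAGs that depend only on the unfolding, a property that every function $h_{\mathcal{SN}}$ has.

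The transition network in Theorem 1 grows with the number of subtrees involved. By contrast, it is remarked in [2] that a multilayer variant of the architecture needs only $\mathcal{O}((o!)\,o\log_2 o)$ encoding neurons. For the usual sigmoid, transitions of the form (2) improve on that bound as well. The next result is not used in the proof of Theorem 1.

*Theorem 2:* Let $\sigma(y)=1/(1+e^{-y})$, $n=1$, and $\mathbf{X}_{null}=0$. There is a perceptron $\varphi$ with one hidden unit, depending only on $L$ and $o$, for which the transition (2) makes $\tilde f$ injective on all of $\mathcal{T}$. With this fixed transition, the conclusion of Theorem 1 can be reached by choosing the output network alone.

The same holds for $\tanh$, since $\sigma(y)=(1+\tanh(y/2))/2$. Related one-neuron results for message-passing networks appear in [8], [9], and [15].

### C. Some Remarks

Theorem 1 rests on the uniqueness of base expansions and on the invertibility of a matrix close to a unit triangular one. Of the proof in [2], only the reduction to a finite set and the final interpolation of the target remain. The positional encoding of [3], the sorting, the feedforward approximation theorem, its symmetric version, and the propagation of errors all disappear.

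Removing the sorting also avoids a delicate point. The sorted transition in [2] is treated as continuous, but lexicographic sorting is discontinuous for $n\ge2$: the states $(\delta,0)$ and $(0,1)$ exchange places as $\delta$ crosses zero. That step can be repaired, since only finitely many states matter, but here it does not arise.

The later methods also involve steps that we avoid. The route of [6] needs a universal approximation theorem and, to give Theorem 1 even in its approximate form, a stability argument. The constructions of [7] and [9] restore linear independence of the states after each layer, and this is where their special activations are used. In our proof the linear output layer places every state at a value chosen beforehand. Thus no independence has to be restored, and one table serves all heights.

These results concern expressive power only. The weights may be very large, and nothing is claimed about training or numerical precision. Nonatomic distributions on real labels lie outside [2, Theorem 3] and are not treated here.

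## V. Conclusion

Universality of recursive networks on unordered trees reduces to two finite interpolation problems. The $o!$ copies of each hidden unit are identical in our construction and can be merged, so the factorial replication is unnecessary for this theorem. This does not settle the question in [2] of how many neurons are needed to approximate a general permutation invariant function of real vectors. It would also be of interest to determine which sigmoids admit the one-neuron encoding of Theorem 2.

## Appendix

### A. Proof of Lemma 1

An affine change of the values of $\sigma$ can be absorbed by the output layer, so assume that its limits at $-\infty$ and $+\infty$ are $0$ and $1$. Finitely many hyperplanes do not cover $\mathbb{R}^d$, so there is a vector $\mathbf{a}$ for which the numbers $p_i=\mathbf{a}\cdot\mathbf{z}_i$ are distinct. Renumber the points and choose thresholds so that

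$$c_1<p_1<c_2<p_2<\cdots<c_N<p_N .$$

Let hidden unit $j$ compute $\sigma(\lambda(\mathbf{a}\cdot\mathbf{z}-c_j))$, and let $M_{ji}$ be its value at $\mathbf{z}_i$. As $\lambda\to+\infty$, $M_{ji}$ tends to $1$ if $j\le i$ and to $0$ otherwise. Hence $\det\mathbf{M}\to1$. Fix $\lambda$ with $\mathbf{M}$ invertible, and take $\mathbf{V}=(\mathbf{y}_1,\ldots,\mathbf{y}_N)\mathbf{M}^{-1}$ and $\mathbf{D}=0$. □

### B. Proof of Theorem 1

Since $T$ is countable, it has a nonempty finite subset $F$ with $P(F)\ge1-\varepsilon$. Let $G_1,\ldots,G_N$ be the distinct subtrees of the members of $F$. This list contains $F$ and every branch of every $G_i$. Let $\mathbf{U}_i$ be the root label of $G_i$, and let $d_{ij}$ be the number of its branches equal to $G_j$. Fix a nonzero $\mathbf{e}\in\mathbb{R}^n$ and put

$$\mathbf{x}_i=\mathbf{X}_{null}+(o+1)^i\,\mathbf{e},\qquad 
\mathbf{z}_i=\Big(o\,\mathbf{X}_{null}+\sum_{j=1}^N d_{ij}(o+1)^j\,\mathbf{e},\ \ \mathbf{U}_i\Big).$$

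Since $0\le d_{ij}\le o$, the $d_{ij}$ can be read off as digits in base $o+1$. Thus $\mathbf{z}_i$ determines the branches and the root label of $G_i$, so the $\mathbf{z}_i$ are distinct. The $\mathbf{x}_i$ are distinct too. By Lemma 1, there are perceptrons $\varphi$ and $g$ with

$$\varphi(\mathbf{z}_i)=\mathbf{x}_i\quad(1\le i\le N),\qquad g(\mathbf{x}_i)=t(G_i)\quad(G_i\in F).$$

Define $f$ by (2). Then $\tilde f(G_i)=\mathbf{x}_i$, by induction on the height. Indeed, suppose this holds for the branches of $G_i$, as it does vacuously for a leaf. The input of $\varphi$ at the root is then $\mathbf{z}_i$, and its output is $\mathbf{x}_i$. Therefore $h_{\mathcal{SN}}=g\circ\tilde f$ equals $t$ on $F$. □

### C. Proof of Theorem 2

We first separate trees by towers of exponentials, in the manner of Cantor's normal form and Ackermann's coding of finite sets. We then deform the exponential into a logistic unit and choose a generic parameter, as in [8] and [9].

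Choose an affine function $\beta:\mathbb{R}^m\to\mathbb{R}$ whose values on the labels are nonnegative and pairwise at least $1$ apart. It is obtained by scaling and translating a linear function that is injective on $L$. Put $\mu=\max_L\beta$, $K=2(\mu+1)$, and $b=2o$. For a tree $G$ with root label $\mathbf{U}$, define recursively

$$s(G)=\beta(\mathbf{U})+K\sum_{H}b^{\,s(H)}\ \ge 0,$$

where $H$ ranges over the branches of $G$.

We claim that $|s(G)-s(G')|\ge1$ whenever $G\ne G'$, and argue by induction on the larger height. If the two multisets of branches agree, the root labels differ and the claim follows from the choice of $\beta$. Otherwise, cancel the common branches, with multiplicity. Let $H$ maximize $s$ among those that remain, and assume by symmetry that it belongs to $G$. At most $o$ branches of $G'$ remain. Each differs from $H$, so by induction its value is at most $s(H)-1$. Hence

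$$s(G)-s(G')\ \ge\ K\,b^{\,s(H)}\Big(1-\frac ob\Big)-\mu\ \ge\ \frac K2-\mu=1,$$

which proves the claim.

For $\eta\ge0$, now define

$$\psi_\eta(y)=\frac{b^y}{1+\eta\, b^y},\qquad 
x_\eta(G)=\psi_\eta\Big(\beta(\mathbf{U})+K\sum_H x_\eta(H)\Big).$$

When $\eta>0$, we have $\psi_\eta(y)=\eta^{-1}\sigma(y\ln b+\ln\eta)$. So $x_\eta$ is the encoding $\tilde f$ of a transition (2) with one hidden unit. When $\eta=0$, we have $x_0(G)=b^{s(G)}$, which is injective by the claim.

By induction on the height, $\eta\mapsto x_\eta(G)$ is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$. For $G\ne G'$, the difference $x_\eta(G)-x_\eta(G')$ is nonzero at $\eta=0$, so it does not vanish identically on $(0,\infty)$. Its zeros there are consequently isolated, and hence countable. There are countably many pairs of trees, so some $\eta>0$ makes $x_\eta$ injective on $\mathcal{T}$. Fix such an $\eta$.

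Finally, given $T$, $t$, $P$, and $\varepsilon$, take a nonempty finite $F\subseteq T$ with $P(F)\ge1-\varepsilon$. Lemma 1 provides $g$ with $g(x_\eta(G))=t(G)$ for all $G\in F$. □

## References

[1] P. Frasconi, M. Gori, and A. Sperduti, "A general framework for adaptive processing of data structures," *IEEE Trans. Neural Networks*, vol. 9, no. 5, pp. 768–786, 1998.

[2] M. Bianchini, M. Gori, and F. Scarselli, "Processing directed acyclic graphs with recursive neural networks," *IEEE Trans. Neural Networks*, vol. 12, no. 6, pp. 1464–1470, 2001.

[3] B. Hammer, "Approximation capabilities of folding networks," in *Proc. ESANN*, 1999, pp. 33–38.

[4] M. Bianchini, M. Maggini, L. Sarti, and F. Scarselli, "Recursive neural networks for processing graphs with labelled edges: Theory and applications," *Neural Networks*, vol. 18, no. 8, pp. 1040–1050, 2005.

[5] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola, "Deep sets," in *Advances in Neural Information Processing Systems*, 2017.

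[6] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" in *Proc. ICLR*, 2019, arXiv:1810.00826.

[7] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe, "Weisfeiler and Leman go neural: Higher-order graph neural networks," in *Proc. AAAI*, 2019.

[8] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Advances in Neural Information Processing Systems*, 2023, arXiv:2306.06529.

[9] C. Bravo, A. Kozachinskiy, and C. Rojas, "On dimensionality of feature vectors in MPNNs," arXiv:2402.03966, 2024.

[10] G. A. D'Inverno, M. Bianchini, M. L. Sampoli, and F. Scarselli, "On the approximation capability of GNNs in node classification/regression tasks," arXiv:2106.08992, 2021.

[11] M. Gori, A. Küchler, and A. Sperduti, "On the implementation of frontier-to-root tree automata in recursive neural networks," *IEEE Trans. Neural Networks*, vol. 10, no. 6, pp. 1305–1314, 1999.

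[12] R. C. Carrasco and M. L. Forcada, "Simple strategies to encode tree automata in sigmoid recursive neural networks," *IEEE Trans. Knowledge Data Eng.*, vol. 13, 2001.

[13] E. D. Sontag, "Remarks on interpolation and recognition using neural nets," in *Advances in Neural Information Processing Systems*, 1990, pp. 939–945.

[14] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.

[15] S. Khalife and A. Basu, "On the power of graph neural networks and the role of the activation function," arXiv:2307.04661, 2023.
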